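\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf Asymptotics for Copula-Based Estimating Equations by Splitting the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copula-based regression estimators solve estimating equations whose weights are fitted to the same data. Their limit theory, due to Nagler and Vatter, concerns a double sum indexed by a class of functions. We give a short, self-contained proof that needs no theory of U-processes. The quadratic part of the double sum is an exact average over splits of the sample, and on each split it is an ordinary empirical process. One elementary maximal inequality then gives consistency, weak convergence, and validity of the bootstrap under the original assumptions. We also show that the original limit theorem omits a term that matters when the bias dominates the standard error, and we supply that term.
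\end{abstract}

\noindent{\it Keywords:} Z-estimator, estimated weights, empirical process, decoupling, bootstrap

\section{Introduction}

A fitted copula can be turned into an estimator of a conditional mean \citep{Noh2013} or a conditional quantile \citep{Noh2015,Rem2017}. \citet{NV} treat all such estimators at once, as roots of weighted estimating equations. Their main result is a functional limit theorem that covers parametric, semiparametric, and nonparametric weights.

The difficulty is that every observation is used twice, once to fit the weight and once to solve the equation. After linearizing the weight, one faces the process
\[
g\mapsto \frac1{n^2}\sum_{i,j} g(Y_i)\,w_n(Y_i,Z_j),\qquad Z_j=(Y_j,X_j).
\]
The standard treatment of such a process rests on two substantial theorems. Its linear part is handled by a central limit theorem for classes that change with $n$ \citep[Theorem 2.11.22]{VW}. Its quadratic part is handled by a maximal inequality for degenerate U-processes \citep{NP,Sherman,CK}, which in turn requires randomization of U-statistics and chaining for Rademacher chaos.

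We use neither theorem. Our proof starts from the observation that the index $g$ acts on $Y_i$ only. If $i$ and $j$ ran over disjoint parts of the sample, we could condition on the second part. The sum over $j$ would become one fixed function multiplying every $g$, and we would be left with an ordinary empirical process. Now a sum over $i\ne j$ equals four times the average of such split sums, so a bound for split samples is also a bound for the full sample. The quadratic part is thus controlled by the same first-order inequality as the linear part, and that inequality has a short proof.

The limit theorem in \citet{NV} needs one correction. It holds as printed when the bias is at most of the order of the standard error, but it can fail for larger biases. We prove a version that is valid under the original assumptions alone and reduces to the printed one in the first case.

Section~\ref{sec:ee} recalls the estimators. Section~\ref{sec:theory} states the results and shows that the correction is unavoidable. Section~\ref{sec:disc} compares the argument with earlier work. The assumptions are collected in Appendix~\ref{app:asm}, and the complete proofs are in Appendix~\ref{app:proofs}.

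\section{Copula-based estimating equations}\label{sec:ee}

Let $Z=(Y,X)$ consist of a response vector and a covariate vector, and fix a covariate value $x$. The target $\theta^*$ solves $\E\{g_\theta(Y)\mid X=x\}=0$ for given identifying functions $g_\theta$. If $w^*$ is proportional to the density of the conditional law of $Y$ with respect to its marginal law, then $\theta^*$ is a zero of
\[
\Psi(\theta)=\E\{g_\theta(Y)w^*(Y)\}.
\]
For continuous data, $w^*$ is a ratio of copula densities. Given \emph{iid} copies $Z_1,\dots,Z_n$ of $Z$ and an estimate $\wh w$ of $w^*$, the estimator $\wh\theta$ solves
\begin{equation}\label{eq:est}
\frac1n\sum_{i=1}^n g_{\wh\theta}(Y_i)\wh w(Y_i)=0.
\end{equation}
For the bootstrap, draw \emph{iid} positive multipliers $\xi_i$ with mean and variance one, and refit the weight to obtain $\wt w$. The replicate $\wt\theta$ solves
\begin{equation}\label{eq:boot}
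\frac1n\sum_{i=1}^n \xi_i g_{\wt\theta}(Y_i)\wt w(Y_i)=0.
\end{equation}
Copulas enter only through the construction of $\wh w$ and $\wt w$ and play no further role.

\section{Asymptotic theory}\label{sec:theory}

\subsection{Setup and notation}

Let $T$ be a compact subset of a Euclidean space, and let $\ell^\infty(T)$ be the space of bounded functions on $T$ with supremum norm $\|\cdot\|_T$. The parameter ranges over $\Theta\subseteq\ell^\infty(T)$, and $g_\theta=(g_{\theta,t})_{t\in T}$. We write $\leadsto$ for weak convergence and $Z'=(Y',X')$ for an independent copy of $Z$. As is customary, all suprema are taken to be measurable.

The estimated weight is assumed to be close to an average $n^{-1}\sum_j w_n(\cdot,Z_j)$, with an error of smaller order than
\[
a_n=r_n/\sqrt n,\qquad 1\le r_n=o(\sqrt n).
\]
It suffices that \eqref{eq:est} and \eqref{eq:boot} hold up to $o_P(a_n)$ in $\|\cdot\|_T$. For $z'=(y',x')$, put
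\begin{align*}
\Psi_n(\theta)&=\E\{g_\theta(Y)w_n(Y,Z')\},\\
h_{n,\theta,t}(z')&=\E\{g_{\theta,t}(Y)w_n(Y,z')+g_{\theta,t}(y')w_n(y',Z)\}.
\end{align*}
With $V$ the derivative of $\Psi$ at $\theta^*$, the first-order bias and the linearization error are
\[
\beta_n=-V^{-1}\Psi_n(\theta^*),\qquad
\Delta_n(\theta)=\theta-\theta^*-V^{-1}\{\Psi_n(\theta)-\Psi_n(\theta^*)\}.
\]
Finally, $\G$ denotes a centered Gaussian process on $T$ with covariance
\begin{equation}\label{eq:cov}
\Gamma(t_1,t_2)=\lim_{n\to\infty}r_n^{-2}\,\E\{h_{n,\theta^*,t_1}(Z)h_{n,\theta^*,t_2}(Z)\}.
\end{equation}
As in \citet{NV}, statements involving $\G$ presuppose that this limit exists.

\subsection{Main results}

The theorems and the assumptions are numbered as in \citet{NV}.

\begin{theorem}[Consistency]\label{thm:1}
If (A1)--(A6) hold, then $\|\wh\theta-\theta^*\|_T\to_P0$.
\end{theorem}

\begin{theorem}[Weak convergence]\label{thm:2}
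If (A1)--(A8) hold, then $\G$ has a tight version and
\begin{equation}\label{eq:main}
a_n^{-1}\{\wh\theta-\theta^*-\beta_n-\Delta_n(\wh\theta)\}\leadsto-V^{-1}\G\quad\text{in }\ell^\infty(T),
\end{equation}
where $\|\Delta_n(\wh\theta)\|_T=o_P(a_n+\|\beta_n\|_T)$. In particular, if $\|\beta_n\|_T=O(a_n)$, then
\begin{equation}\label{eq:printed}
r_n^{-1}\sqrt n\,(\wh\theta-\theta^*-\beta_n)\leadsto-V^{-1}\G\quad\text{in }\ell^\infty(T).
\end{equation}
\end{theorem}

\citet{NV} state \eqref{eq:printed} with no condition on $\beta_n$. Section~\ref{sec:ex} shows that this is false in general. The condition holds for their parametric and semiparametric estimators, where $\beta_n=0$. It also holds for their kernel estimator whenever the bandwidth is of the optimal order or smaller.

\begin{theorem}[Validity of the bootstrap]\label{thm:3}
If (A1)--(A9) hold, then, jointly with \eqref{eq:main},
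\[
a_n^{-1}\{\wt\theta-\wh\theta-\Delta_n(\wt\theta)+\Delta_n(\wh\theta)\}\leadsto-V^{-1}\wt\G\quad\text{in }\ell^\infty(T),
\]
where $\wt\G$ is an independent copy of $\G$ and $\|\Delta_n(\wt\theta)\|_T=o_P(a_n+\|\beta_n\|_T)$. In particular, if $\|\beta_n\|_T=O(a_n)$, then
$r_n^{-1}\sqrt n\,(\wh\theta-\theta^*-\beta_n,\ \wt\theta-\wh\theta)\leadsto-(V^{-1}\G,V^{-1}\wt\G)$.
\end{theorem}

\subsection{Examples with a large bias}\label{sec:ex}

Let $T$ be a singleton, $\Theta=[-1,1]$, and $Y$ uniform on $\{-1,1\}$ and independent of $X$, so that $w^*=1$. For positive $b_n\to0$ and nonnegative $c_n\to0$, take
\[
g_\theta(y)=y-\phi(\theta),\qquad \wh w(y)=w_n(y,z')=1+c_n+b_ny,\qquad r_n=1.
\]
Here $\phi$ is odd and differentiable, with $\phi'(0)=1$, $\phi(1)\ge1$, and $1/4\le\phi'\le7/4$ on $\Theta$. Then $\Psi(\theta)=-\phi(\theta)$ and $\Psi_n(\theta)=b_n-(1+c_n)\phi(\theta)$. All functions involved are bounded and Lipschitz in $\theta$, uniformly in $n$. Hence (A1)--(A8) hold, also in their original form, with $\theta^*=0$, $V=-1$, $\beta_n=b_n$, and $\Gamma=1$.

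With $q_n=b_n/(1+c_n)$ and $\bar Y$ the sample mean, \eqref{eq:est} gives $\phi(\wh\theta)=(\bar Y+q_n)/(1+q_n\bar Y)$. Therefore
\begin{equation}\label{eq:ex}
\sqrt n\,\{\phi(\wh\theta)-q_n\}=\frac{(1-q_n^2)\sqrt n\,\bar Y}{1+q_n\bar Y}\leadsto N(0,1).
\end{equation}

\begin{example}[No weaker rate condition suffices]
Let $\phi(\theta)=\theta$, which is mean regression. Given any $b_n\to0$ with $\sqrt n\,b_n\to\infty$, take $c_n=(\sqrt n\,b_n)^{-1/2}$. Then $\sqrt n(\beta_n-q_n)\to\infty$, and \eqref{eq:ex} gives $\sqrt n(\wh\theta-\theta^*-\beta_n)\to_P-\infty$.
\end{example}

\begin{example}[No deterministic centering suffices]
Let $\phi(\theta)=\theta+\theta^2\sin(1/\theta)/4$, $c_n=0$, and $b_n=1/(2\pi\lceil\log n\rceil)$. Then $\phi(b_n)=b_n=q_n$, and $\phi'\to3/4$ uniformly on $|\theta-b_n|\le n^{-1/4}$. By \eqref{eq:ex} and the mean value theorem, $\sqrt n(\wh\theta-\theta^*-\beta_n)\leadsto N(0,16/9)$. No other choice of $\beta_n$ can produce the limit $N(0,1)$ of \eqref{eq:printed}.
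\end{example}

\section{Discussion}\label{sec:disc}

The framework, the assumptions, and the form of the limit are due to \citet{NV}. Their proofs are in a supplement that was not available to us. We therefore compare with the standard route described in the introduction, to which their assumptions are tailored. The March 2018 preprint of their paper worked under different conditions, and required $\wh w$ to lie in a class whose products with the identifying functions are Donsker.

Our ingredients are classical. Averaging over random splits is the decoupling device of \citet{BT}; see \citet[Section 6.1]{Ver}. Conditioning on the part of the sample that fits a nuisance function is the usual argument for sample splitting \citep{Schick,DML}. Lemma~\ref{lem:euclid} is a form of the permanence properties in \citet{NP}. Lemma~\ref{lem:max} combines the chaining of \citet{Dudley} with the truncation of squares familiar from \citet[Section 2.11.1]{VW}. The projection in \eqref{eq:hoeff} is that of \citet{Hoeffding}, and the final linearization is the usual one for Z-estimators. Our contribution is to notice that, for weighted estimating equations, these first-order tools suffice. This has several consequences:
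\begin{itemize}
\item Lemma~\ref{lem:split}, proved in a few lines, replaces the theory of degenerate U-processes. No chaos variables, hypercontractivity, or covering numbers for classes of two-argument kernels appear.
\item One maximal inequality controls the quadratic part, the linear part, and the increments of the linear part. The bootstrap needs no new estimate, because it is the original problem for the data $(\xi_i,Z_i)$.
\item Splitting also asks less of the class. Lemma~\ref{lem:split} uses only the bound \eqref{eq:global}, which holds whenever the uniform entropy integral $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon$ is finite \citep[Theorem 2.14.1]{VW}. Multiplication by a fixed function does not increase this integral. Chaining a chaos instead leads to $\int_0^1\log N(\epsilon)\,d\epsilon$ \citep[Theorem 6]{NP}, which diverges already for monotone functions with values in $[0,1]$.
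\end{itemize}
The argument relies on the product form $g(y)w_n(y,z')$ and makes no claim about U-processes with arbitrary kernels.

\appendix
\section{Assumptions}\label{app:asm}

Write $Qf=\int f\,dQ$. Following \citet{NP}, a family $\{f_s:s\in S\}$ with $|f_s|\le F$ is \emph{Euclidean with envelope $F$} if there are constants $A,v\ge1$ with the following property. For every measure $Q$ with $QF<\infty$ and every $\epsilon\in(0,1]$, some set $S_0\subseteq S$ of at most $A\epsilon^{-v}$ points satisfies\footnote{Requiring this only for probability measures changes only $A$. To see this, normalize the restriction of $Q$ to $\{F>c\}$ and use an $\epsilon/2$-net, where $c>0$ is such that $Q\{F\Ind(F\le c)\}\le\epsilon QF/4$.}
\[
\min_{s_0\in S_0}Q|f_s-f_{s_0}|\le\epsilon\,QF\qquad\text{for all }s\in S.
\]
Below, $s=(\theta,t)$ ranges over $\Theta\times T$, with distance $d(s_1,s_2)=\|\theta_1-\theta_2\|_T+\|t_1-t_2\|$.

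\begin{enumerate}[label=(A\arabic*)]
\item $\theta^*\in\Theta$, $\Psi(\theta^*)=0$, and $\inf\{\|\Psi(\theta)\|_T:\|\theta-\theta^*\|_T>\epsilon\}>0$ for all $\epsilon>0$.
\item The family $\{g_s\}$ is Euclidean with envelope $G$.
\item $e_n:=\max_{i\le n}|\wh w(Y_i)-n^{-1}\sum_jw_n(Y_i,Z_j)|=o_P(a_n)$, where $1\le r_n=o(\sqrt n)$.
\item $\sup_{\theta\in\Theta}\|\Psi_n(\theta)-\Psi(\theta)\|_T\to0$.
\item (i) $\E\,G(Y)<\infty$;\\
(ii) $\E\{G(Y)|w_n(Y,Z)|\}=o(\sqrt n\,r_n)$;\\
(iii) $\E\{G(Y)^2w_n(Y,Z')^2\}=o(nr_n^2)$.
\item With $f_{n,s}=h_{n,s}/r_n$ and $F_n(z')=r_n^{-1}\E\{G(Y)|w_n(Y,z')|+G(y')|w_n(y',Z)|\}$,\\
(i) $\sup_{d(s_1,s_2)<\delta_n}\E\{f_{n,s_1}(Z)-f_{n,s_2}(Z)\}^2\to0$ for all $\delta_n\to0$;\\
(ii) $\E\,F_n(Z)^2=O(1)$;\\
(iii) $\E[F_n(Z)^2\Ind\{F_n(Z)>\eta\sqrt n\}]\to0$ for all $\eta>0$.
\item $\|(\Psi_n-\Psi)(\theta_n)-(\Psi_n-\Psi)(\theta^*)\|_T=o(\|\theta_n-\theta^*\|_T)$ for all $\theta_n\to\theta^*$.
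\item There is a bounded invertible linear operator $V$ on $\ell^\infty(T)$ such that\\
$\|\Psi(\theta)-V(\theta-\theta^*)\|_T=o(\|\theta-\theta^*\|_T)$ as $\theta\to\theta^*$ in $\Theta$.
\item The $\xi_i$ are \emph{iid}, positive, and independent of the data, with mean and variance one, and $\max_{i\le n}|\wt w(Y_i)-n^{-1}\sum_j\xi_jw_n(Y_i,Z_j)|=o_P(a_n)$.
\end{enumerate}

Each of these is the corresponding assumption of \citet{NV} or a weakening of it. We do not need differentiability away from $\theta^*$, or more than two moments of $\xi_i$. Nor do we need $\Theta$ to be compact with $\theta^*$ in its interior, which in $\ell^\infty(T)$ would force $T$ to be finite.

\section{Proofs}\label{app:proofs}

Let $P$ be the law of $Z$, $P_n$ the empirical measure, $\nu_n=\sqrt n(P_n-P)$, and $\|f\|_2^2=Pf^2$. Functions of $y$ are also regarded as functions of $z=(y,x)$. Constants $C$ depend only on $A$ and $v$. Besides the Lindeberg--Feller theorem, we quote three textbook facts, in which the $\varepsilon_i$ are independent random signs.
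\begin{enumerate}[label=(F\arabic*)]
\item $\E\sup_f|\nu_nf|\le2\,\E\sup_f|n^{-1/2}\sum_i\varepsilon_if(Z_i)|$ \citep[Lemma 2.3.1]{VW}.
\item For a set $U$ of $N$ vectors of length at most $\delta$, one has $\E\max_{u\in U}|\sum_i\varepsilon_iu_i|\le\delta\sqrt{2\log(2N)}$ \citep[Section 2.5]{BLM}.
\item Let $W_n$ be processes with bounded paths on a compact metric space, with convergent finite-dimensional distributions. If $\sup_{\mathrm{dist}(t,t')<\delta_n}|W_n(t)-W_n(t')|\to_P0$ for all $\delta_n\to0$, then $W_n$ converges weakly in the supremum norm to a tight limit \citep[Theorems 1.5.4 and 1.5.7]{VW}.
\end{enumerate}

\subsection{Ordinary empirical processes}

For a nonnegative kernel $K$, write $Kg(z)=\int g(y)K(z,dy)$. Multiplication by a nonnegative function is a special case.

\begin{lemma}\label{lem:euclid}
Let $\{g_s\}$ be Euclidean with envelope $G$. The following are Euclidean, with constants depending only on those of $\{g_s\}$:
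\begin{enumerate}[label=(\alph*)]
\item any subfamily of $\{g_s-g_{s'}\}$, with envelope $2G$;
\item any family with $|f_s|\le KG$ and $|f_s-f_{s'}|\le K|g_s-g_{s'}|$, with envelope $KG$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take differences of the points of an $\epsilon/2$-net, and pick one member of the subfamily from each resulting ball that meets it. For (b), let $\mu=\int K(z,\cdot)\,Q(dz)$. Then $Q|f_s-f_{s'}|\le\mu|g_s-g_{s'}|$ and $Q(KG)=\mu G$, so a net for $\mu$ is a net for $Q$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\mathcal F$ be Euclidean with envelope $F\in L_2(P)$. For all $\eta>0$,
\begin{align}
\E\sup_{\mathcal F}|\nu_nf|&\le C\|F\|_2,\label{eq:global}\\
\Bigl(\E\sup_{\mathcal F}|\nu_nf|\Bigr)^4&\le C\|F\|_2^2\Bigl[\sup_{\mathcal F}Pf^2+\eta\|F\|_2+P\{F^2\Ind(F>\eta\sqrt n)\}\Bigr].\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
Fix the sample and put $B^2=P_nF^2$ and $\rho^2=\sup_{\mathcal F}P_nf^2\le B^2$. We may assume $\rho>0$. For $dQ=F\,dP_n$, we have $P_n(f-f')^2\le2Q|f-f'|$ and $QF=B^2$. So for $k\ge1$, the class has a $2^{-k}\rho$-net in $L_2(P_n)$ with at most $N_k=A(2\cdot4^kB^2/\rho^2)^v$ points. Let $\pi_kf$ be a point of this net nearest to $f$, and let $\pi_0f=0$. On the sample, $f=\sum_{k\ge1}(\pi_kf-\pi_{k-1}f)$. The $k$th term has norm at most $3\cdot2^{-k}\rho$ and ranges over at most $N_k^2$ functions. By (F2),
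\begin{align*}
\E_\varepsilon\sup_{\mathcal F}\Bigl|n^{-1/2}\sum_i\varepsilon_if(Z_i)\Bigr|
&\le\sum_{k\ge1}3\cdot2^{-k}\rho\sqrt{2\log(2N_k^2)}\\
&\le C\rho\sqrt{1+\log(B/\rho)}\le C\sqrt{\rho B}.
\end{align*}
Now (F1) and H\"older's inequality give $(\E\sup_{\mathcal F}|\nu_nf|)^4\le C\|F\|_2^2\,\E\rho^2$. Since $\rho\le B$, this proves \eqref{eq:global}.

For \eqref{eq:local}, put $M=\eta\sqrt n$. Lemma~\ref{lem:euclid}(b), with multiplication by $2F\Ind(F\le M)$, shows that $\{f^2\Ind(F\le M)\}$ is Euclidean with an envelope bounded by $2MF$. Applying \eqref{eq:global} to this family,
\[
\E\rho^2\le\sup_{\mathcal F}Pf^2+Cn^{-1/2}M\|F\|_2+P\{F^2\Ind(F>M)\}.\qedhere
\]
\end{proof}

\subsection{Splitting the sample}

\begin{lemma}\label{lem:split}
Let $\{g_s\}$ be Euclidean with envelope $G$. Let $u$ satisfy $\E\{u(Y,Z')\mid Y\}=0$ and $\tau^2=\E\{G(Y)^2u(Y,Z')^2\}<\infty$. Then
\[
D(s)=\sum_{i\ne j}\bigl[g_s(Y_i)u(Y_i,Z_j)-P\{g_s\,u(\cdot,Z_j)\}\bigr]
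\]
satisfies $\E\sup_s|D(s)|\le Cn\tau$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,n\}$, define
\[
W_I=\sum_{j\notin I}u(\cdot,Z_j),\qquad D_I(s)=\sum_{i\in I}\{g_s(Y_i)W_I(Y_i)-P(g_sW_I)\}.
\]
A given pair $i\ne j$ has $i\in I$ and $j\notin I$ for exactly a quarter of all subsets $I$. Hence
\[
D(s)=4\cdot2^{-n}\sum_ID_I(s),
\]
and it suffices to bound each $D_I$. Condition on $(Z_j)_{j\notin I}$. Then $W_I$ is a fixed function, and $D_I$ is $|I|^{1/2}$ times the empirical process of $(Z_i)_{i\in I}$ indexed by $\{g_sW_I\}$. By Lemma~\ref{lem:euclid}(b), this family is Euclidean with envelope $G|W_I|$. The terms of $W_I(y)$ are independent and centered, so $\E\|GW_I\|_2^2=(n-|I|)\tau^2$. Thus \eqref{eq:global} gives
\[
\E\sup_s|D_I(s)|\le C|I|^{1/2}\,\E\|GW_I\|_2\le Cn\tau.\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

Put $\Z_n(s)=\nu_nf_{n,s}$. We write $\Psi_n(s)$ for the $t$th coordinate of $\Psi_n(\theta)$, and $\Z_n(\theta)$ for the process $t\mapsto\Z_n(\theta,t)$. On $\{G=0\}$, every occurrence of $w_n(y,\cdot)$ below is multiplied by zero, so we may treat it as zero there. For large $n$, all the integrals then exist almost everywhere by (A5)(iii), and we discard the exceptional null sets.

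\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
\emph{Step 1: expansion.} Define $D$ as in Lemma~\ref{lem:split}, with $u(y,z')=w_n(y,z')-\E\,w_n(y,Z')$. Expanding $D$ and using $Ph_{n,s}=2\Psi_n(s)$ gives the identity
\begin{align}
\frac{\sum_{i\ne j}g_s(Y_i)w_n(Y_i,Z_j)-D(s)}{n(n-1)}
&=P_nh_{n,s}-\Psi_n(s)\notag\\
&=\Psi_n(s)+a_n\Z_n(s).\label{eq:hoeff}
\end{align}
Centering reduces second moments, so $\tau=o(\sqrt n\,r_n)=o(na_n)$ by (A5)(iii). By Lemma~\ref{lem:split}, $\sup_s|D(s)|=o_P(n^2a_n)$. Restoring the diagonal and passing from $w_n$ to $\wh w$ costs at most
\[
\frac1{n(n-1)}\sum_iG(Y_i)|w_n(Y_i,Z_i)|+\frac{e_n}{n-1}\sum_iG(Y_i)=o_P(a_n),
\]
by (A3), (A5)(i)--(ii), and Markov's inequality. Therefore $(n-1)^{-1}\sum_ig_s(Y_i)\wh w(Y_i)$ equals $\Psi_n(s)+a_n\Z_n(s)+o_P(a_n)$, uniformly in $s$. At $\wh\theta$, this reads
\begin{equation}\label{eq:root}
\Psi_n(\wh\theta)+a_n\Z_n(\wh\theta)=o_P(a_n)\quad\text{in }\ell^\infty(T).
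\end{equation}

\emph{Step 2: the linear part.} Apply Lemma~\ref{lem:euclid}(b) with the kernel
\[
K(z',dy)=r_n^{-1}\bigl\{|w_n(y,z')|\,P_Y(dy)+\E|w_n(y',Z)|\,\delta_{y'}(dy)\bigr\},
\]
where $P_Y$ is the law of $Y$. It shows that $\{f_{n,s}\}$ is Euclidean with envelope $KG=F_n$ and constants independent of $n$. By \eqref{eq:global} and (A6)(ii), $\sup_s|\Z_n(s)|=O_P(1)$.

Next apply \eqref{eq:local} to $\{f_{n,s}-f_{n,s'}:d(s,s')<\delta_n\}$, which is Euclidean by Lemma~\ref{lem:euclid}(a). Using (A6), let $n\to\infty$ and then $\eta\to0$, to obtain
\begin{equation}\label{eq:equi}
\sup_{d(s,s')<\delta_n}|\Z_n(s)-\Z_n(s')|\to_P0\qquad\text{for all }\delta_n\to0.
\end{equation}
By (A1) and (A4), $Pf_{n,\theta^*,t}=2\Psi_n(\theta^*,t)/r_n\to0$, so the covariance of $\Z_n(\theta^*)$ tends to \eqref{eq:cov}. Condition (A6)(iii) and the Lindeberg--Feller theorem give finite-dimensional convergence. By \eqref{eq:equi} and (F3), $\Z_n(\theta^*)\leadsto\G$ with $\G$ tight.

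\emph{Step 3: solving for $\wh\theta$.} Since $a_n\to0$ and $\sup_s|\Z_n(s)|=O_P(1)$, \eqref{eq:root} and (A4) give $\|\Psi(\wh\theta)\|_T\to_P0$. Theorem~\ref{thm:1} now follows from (A1).

Choose $\delta_n\to0$ with $\Pr(\|\wh\theta-\theta^*\|_T<\delta_n)\to1$. By \eqref{eq:equi}, we may replace $\Z_n(\wh\theta)$ by $\Z_n(\theta^*)$ in \eqref{eq:root}. The operator $V^{-1}$ is bounded by the open mapping theorem. Applying it gives
\begin{equation}\label{eq:lin}
\wh\theta-\theta^*-\beta_n-\Delta_n(\wh\theta)=-a_nV^{-1}\Z_n(\theta^*)+o_P(a_n),
\end{equation}
which proves \eqref{eq:main}.

By (A7) and (A8), $\|\Delta_n(\theta_n)\|_T=o(\|\theta_n-\theta^*\|_T)$ along every sequence $\theta_n\to\theta^*$. This therefore holds uniformly over $\|\theta_n-\theta^*\|_T<\delta_n$, and so $\|\Delta_n(\wh\theta)\|_T\le o_P(1)\|\wh\theta-\theta^*\|_T$. Taking norms in \eqref{eq:lin} gives $\|\wh\theta-\theta^*\|_T=O_P(a_n+\|\beta_n\|_T)$. The bound on $\Delta_n(\wh\theta)$ follows, and with it \eqref{eq:printed}.
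\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Equation \eqref{eq:boot} is equation \eqref{eq:est} for the data $(\xi_i,Z_i)$, with identifying functions $\xi g_s(y)$, envelope $\xi G(y)$, and weight kernel $\xi'w_n(y,z')$. The maps $\Psi$ and $\Psi_n$ are unchanged, while $f_{n,s}$ and $F_n$ become $\xi f_{n,s}$ and $\xi F_n$. Condition (A2) follows from Lemma~\ref{lem:euclid}(b), and (A3) is now (A9). The expectations in (A5) and (A6)(i)--(ii) change by constant factors. For (A6)(iii), let $n\to\infty$ and then $M\to\infty$ in
\[
\E\{\xi^2F_n^2\Ind(\xi F_n>\eta\sqrt n)\}\le\E\{\xi^2\Ind(\xi>M)\}PF_n^2+M^2P\{F_n^2\Ind(F_n>\eta\sqrt n/M)\}.
\]
So \eqref{eq:equi}, \eqref{eq:lin}, and the bound on $\Delta_n$ also hold for the bootstrap problem. Subtracting the two versions of \eqref{eq:lin} gives
\[
\wt\theta-\wh\theta-\Delta_n(\wt\theta)+\Delta_n(\wh\theta)=-a_nV^{-1}\wt\Z_n+o_P(a_n),
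\]
where $\wt\Z_n(t)=n^{-1/2}\sum_i(\xi_i-1)f_{n,\theta^*,t}(Z_i)$. This process is asymptotically equicontinuous by the two versions of \eqref{eq:equi}. It is uncorrelated with $\Z_n(\theta^*)$, and its covariance tends to $\Gamma$. The Lindeberg--Feller theorem and (F3), applied on two disjoint copies of $T$, give $(\Z_n(\theta^*),\wt\Z_n)\leadsto(\G,\wt\G)$.
\end{proof}

\end{document}
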